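# Frequency bounds of optimal order for the instability of dispersed equilibria on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lohe model describes $N$ agents on the $n$-sphere, each rotated by its own frequency matrix and attracted to its neighbors. An equilibrium is dispersed if no open hemisphere contains all agents. Let $n\ge2$ and let the network be undirected and connected, with gains at least $K$. We prove that every dispersed equilibrium is exponentially unstable if the norms of the frequency matrices sum to at most $cK/N$, where $c>0$ is an absolute constant. In the root-sum-square norm this admits frequencies of order $KN^{-3/2}$, whereas the earlier bound has order $KN^{-4}$ for $n=2$ and $KN^{-2}$ for $n\ge3$. The new order is optimal over this class of networks: for all $n\ge2$ and all large $N$, frequencies of order $K/N^2$ per agent can stabilize a dispersed equilibrium on a cycle.

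## I. INTRODUCTION

A swarm of robots can align its pointing directions by letting each robot turn toward its neighbors. On the circle this rule may end in a twisted state. On spheres of dimension $n\ge2$, identical agents on any connected undirected network synchronize from almost every initial condition [1]. Physical agents are biased, however, and a bias can change the stability of an equilibrium. We ask how much bias a swarm can tolerate before an undesired equilibrium ceases to be unstable.

Markdahl, Proverbio, and Goncalves [2] model the bias of agent $i$ by a skew-symmetric matrix $\Omega_i$. Their theorem states that, for $n\ge2$, all dispersed equilibria are exponentially unstable if
$$
\Bigl(\sum_i\|\Omega_i\|^2\Bigr)^{1/2}<\tfrac{K}{n+1}\bigl(n-1-\cos\tfrac\pi N\bigr)\bigl(1-\cos\tfrac\pi N\bigr),\tag{1}
$$
where $K$ is the smallest gain. The right-hand side has order $KN^{-2}$ for $n\ge3$. For $n=2$, the case of pointing directions in space, it has order $KN^{-4}$.

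We show that the best bound of this kind has order $KN^{-3/2}$ for every $n\ge2$, with constants independent of $n$. The admissible range thus grows by a factor of order $N^{5/2}$ on the two-sphere and $N^{1/2}$ in higher dimensions. We also find the optimal order for every other $\ell^p$ norm of the frequencies. Under our condition, each equilibrium is either confined to a cluster whose size is proportional to the bias, or unstable at a rate of order at least $K/N^2$. As in [2], the results concern equilibria. We do not prove that trajectories converge to them.

### A. Literature review

The model goes back to Olfati-Saber [3] and Lohe [4]. The closest work is [2] and its sequel by Markdahl, Proverbio, Mi, and Goncalves [5], which addresses convergence to practical synchronization under a bound on the parameters. To our knowledge, the orders in (1) have not been improved. Landscape results such as [6], [7] allow noise in the couplings, a perturbation that preserves the gradient structure. Recent papers treat the local stability of exact synchronization under matrix weights [8] and obstructions to consensus on directed networks [9].

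Our proofs use several known ideas. Testing the linearization on projections of constant vectors is the method of [1], [2], and of Leung's theorem that stable harmonic maps into $\mathcal S^n$, $n\ge3$, are constant [10]. The comparison of spectra in a Schur basis is Kahan's [11]. It is applied in [2] to the linearization, and we apply it to the resolvent. Our treatment of $n=2$ is guided by Chen's theorem that stable harmonic maps into $\mathcal S^2$ are harmonic morphisms [12], and it uses Maz'ya's dyadic truncation [13]. The example on the cycle relies on the enhancement of dissipation by a skew-symmetric operator, as in [14].

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. The unit sphere in $\mathbb R^{n+1}$ is $\mathcal S^n$. The projection onto its tangent space at $x_i$ is $P_i=I-x_ix_i^\top$. The letter $C$ denotes absolute constants that may change from line to line.

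The network is a connected, undirected, simple graph $(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. Its gains satisfy $k_{ij}=k_{ji}>0$ on edges and $k_{ij}=0$ otherwise. We set $K=\min_{\{i,j\}\in\mathcal E}k_{ij}$. No upper bound on gains or degrees is assumed.

**Definition 1.** The *spectral abscissa* $\eta(x)$ of an equilibrium $x$ is the largest real part of an eigenvalue of the linearization on the tangent space at $x$. The equilibrium is *exponentially unstable* if $\eta(x)>0$ and *exponentially stable* if $\eta(x)<0$.

### A. The Lohe model

The agents $x_i\in\mathcal S^n$ obey
$$
\dot x_i=\Omega_ix_i+P_i\sum_jk_{ij}x_j,\qquad \Omega_i^\top=-\Omega_i.\tag{2}
$$
We measure the total bias by
$$
\omega=\sum_{i\in\mathcal V}\|\Omega_i\|.
$$

### B. Notions of synchronization

**Definition 2.** The *diameter* of a configuration is $\operatorname{diam}x=\max_{i,j}|x_i-x_j|$.

A small diameter is the quantitative form of practical synchronization that we use. The opposite situation is described by the following notion from [2].

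**Definition 3.** A configuration is *dispersed* if its agents do not all lie in one open hemisphere.

A dispersed configuration has diameter at least $\sqrt2$, since otherwise $\langle x_i,x_1\rangle>0$ for every $i$.

## III. MAIN RESULTS

We state the results and outline the argument here. The Appendix contains the complete proofs.

**Theorem 4.** *Put $c_n=\frac{n-2}{20n}$ for $n\ge3$. There is an absolute constant $c_2\in(0,\frac1{100}]$ such that the following holds for every $n\ge2$ and every connected network. If*
$$
\omega\le c_n\frac KN,\tag{3}
$$
*then each equilibrium $x$ of (2) satisfies one of two alternatives:*

1. $\operatorname{diam}x\le 2N\omega/K\le\frac1{10}$;
2. $\operatorname{diam}x>1$ *and* $\eta(x)>5c_nK/N^2$.

*In particular, all dispersed equilibria are exponentially unstable.*

*Proof sketch.* The linearization is $B+S$, where $B$ is symmetric and $S$ is skew-symmetric and block diagonal. At an equilibrium of diameter greater than one, the top eigenvalue of $B$ has order at least $K/N^2$. A direct comparison with the norm of $S$ would tolerate only perturbations of that size. We show that a suitable resolvent of $B$ has diagonal blocks of size $O(N/K)$. The relative change in this resolvent caused by $S$ is then $O(N\omega/K)$, which leads to (3).

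For $n\ge3$, these estimates follow from a trace identity and a Sobolev inequality along paths. For $n=2$, the leading term of the trace identity vanishes. The cancellation shows that if $B$ is only weakly unstable, then the edges around the agents are nearly isotropic in an averaged sense. The graph Laplacian then acts on functions of position much like the Laplacian of the sphere. Testing it on logarithmic potentials yields both the eigenvalue bound and the resolvent bound. ∎

**Theorem 5.** *There are absolute constants $C_0$ and $N_0$ with the following property. Let $n\ge2$ and $N\ge N_0$, and let the network be a cycle with all gains equal to $K$. Then there are frequencies with $\max_i\|\Omega_i\|\le C_0K/N^2$ for which (2) has an exponentially stable dispersed equilibrium.*

Together, the theorems determine the worst-case tolerance. Fix $n,N,K$ and $p\in[1,\infty]$. Let $m_p$ be the infimum of the $\ell^p$ norm of $(\|\Omega_i\|)_{i\in\mathcal V}$ over all systems (2) with these parameters that have a dispersed equilibrium with $\eta\le0$.

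**Corollary 6.** *For all $n\ge2$, $N\ge N_0$ and $p\in[1,\infty]$,*
$$
c_2KN^{1/p-2}\le m_p\le C_0KN^{1/p-2}.
$$

*Proof.* Hölder's inequality bounds $\omega$ by $N^{1-1/p}$ times the $\ell^p$ norm. Since $c_n\ge c_2$, Theorem 4 gives the lower bound. Theorem 5 gives the upper bound. ∎

**Remark 7.** The case $p=2$ is the one to compare with (1). The order of the rate in Theorem 4 is also optimal: without bias, the equally spaced state on a cycle with $N\ge4$ and gains $K$ has $\eta=2K(1-\cos\frac{2\pi}N)$, by Appendix H.

**Remark 8.** We have not optimized $c_n$ or evaluated $c_2$, so (3) improves on (1) only for large $N$. For all $N\ge2$ and $n\ge2$, a small refinement of the argument in [2] shows that dispersed equilibria are also exponentially unstable if
$$
\Bigl(\sum_i\|\Omega_i\|^2\Bigr)^{1/2}<\tfrac{2K}{n}\bigl(n-1-\cos\tfrac\pi N\bigr)\bigl(1-\cos\tfrac\pi N\bigr).\tag{4}
$$
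This condition is weaker than (1). Its proof is in Appendix I.

## IV. FUTURE WORK

Theorem 4 does not exclude periodic or more complicated attractors of large diameter. We do not know whether a condition of the form (3) forces almost every trajectory into a small cluster. By Theorem 5, no bound on $\omega$ of larger order can do so on all connected networks. The best constants in Corollary 6 also remain to be found.

## REFERENCES

[1] J. Markdahl, J. Thunberg, and J. Goncalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automatic Control*, 63, 2018.

[2] J. Markdahl, D. Proverbio, and J. Goncalves. Robust synchronization of heterogeneous robot swarms on the sphere. arXiv:2004.00296, 2020.

[3] R. Olfati-Saber. Swarms on sphere: A programmable swarm with synchronous behaviors like oscillator networks. *IEEE Conf. on Decision and Control*, 2006.

[4] M. A. Lohe. Non-Abelian Kuramoto models and synchronization. *J. Phys. A*, 42, 2009.

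[5] J. Markdahl, D. Proverbio, L. Mi, and J. Goncalves. Almost global convergence to practical synchronization in the generalized Kuramoto model on networks over the $n$-sphere. *Communications Physics*, 4, 2021.

[6] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, 2023.

[7] A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801, 2025.

[8] A. Gallo, R. Lambiotte, and T. Carletti. Synchronization of higher-dimensional Kuramoto oscillators on networks: from scalar to matrix-weighted couplings. arXiv:2603.08352, 2026.

[9] G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.

[10] P. F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Mathematics 949. Springer, 1982.

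[11] W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.*, 48, 1975.

[12] J. Chen. Stable harmonic maps into $S^2$. In *Geometry and Global Analysis*, Sendai, 1993.

[13] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[14] P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168, 2008.

## APPENDIX

### A. The linearized system

For scalar, vector or matrix valued functions on $\mathcal V$, define
$$
(Lu)_i=\sum_jk_{ij}(u_i-u_j),\qquad
\mathcal D(u,v)=\sum_{\{i,j\}\in\mathcal E}k_{ij}\langle u_i-u_j,v_i-v_j\rangle=\sum_i\langle u_i,(Lv)_i\rangle,
$$
and $\mathcal D(u)=\mathcal D(u,u)$. If a path with at most $M$ edges joins $i$ to $j$, the Cauchy–Schwarz inequality gives
$$
|u_i-u_j|^2\le\frac MK\mathcal D(u).\tag{5}
$$

Put
$$
d_{ij}=|x_i-x_j|,\qquad W_i=\tfrac12\sum_jk_{ij}d_{ij}^2,\qquad E=\sum_iW_i=\mathcal D(x).
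$$
The right-hand side of (2) equals $\Omega_ix_i+W_ix_i-(Lx)_i$. From now on $x$ is an equilibrium, so
$$
(Lx)_i=W_ix_i+\Omega_ix_i.\tag{6}
$$

At an equilibrium, the derivative of the vector field maps the tangent space $\mathsf T=\{v:v_i\perp x_i\text{ for all }i\}$ to itself. We may therefore apply $P_i$ to its $i$th component, which removes the derivative of $W_i$. The linearization on $\mathsf T$ is $A=B+S$, where
$$
(Bv)_i=W_iv_i-P_i(Lv)_i,\qquad (Sv)_i=P_i\Omega_iv_i.\tag{7}
$$
The operator $S$ is skew-symmetric. The operator $B$ is symmetric, with $\langle v,Bv\rangle=\sum_iW_i|v_i|^2-\mathcal D(v)$. Let $\beta$ be the largest eigenvalue of $B$. Then $\eta=\eta(x)\le\beta$.

Let $X^a=(P_ie_a)_{i\in\mathcal V}$ for the standard basis $e_1,\dots,e_{n+1}$, and let $\rho=\frac1N\sum_aX^a(X^a)^\top$. The nonzero eigenvalues of $\rho$ are those of $\frac1N\sum_iP_i$. Hence $0\preceq\rho\preceq I$, $\operatorname{tr}\rho=n$, and $|\rho|\le\sqrt n$. Since $|P_i-P_j|^2=2d_{ij}^2-\frac12d_{ij}^4$, we recover the trace identity of [1], [2]:
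$$
N\operatorname{tr}(\rho B)=\sum_a\langle X^a,BX^a\rangle=(n-2)E+\tfrac12\sum_{\{i,j\}\in\mathcal E}k_{ij}d_{ij}^4.\tag{8}
$$
In particular, $\beta\ge0$.

### B. Equilibria of small diameter

Suppose that $d=\operatorname{diam}x\le1$. Then $\langle x_i,x_1\rangle\ge\frac12$ for all $i$. Sum (6) over $i$ and take the inner product with $x_1$. With (5), this gives
$$
\frac{Kd^2}{2N}\le\frac E2\le\sum_iW_i\langle x_i,x_1\rangle=\sum_i\langle\Omega_ix_i,x_i-x_1\rangle\le\omega d.
$$
Thus $d\le2N\omega/K$, which is the first alternative of Theorem 4. It remains to bound $\eta$ when $\operatorname{diam}x>1$.

### C. Matrix perturbation theory

For $\sigma>\beta$, let $T=(\sigma-B)^{-1}$. Let $\Pi_i$ be the orthogonal projection of $\mathsf T$ onto the component of agent $i$, and set
$$
\Gamma=\max_i\|\Pi_iT\Pi_i\|=\max_i\|\Pi_iT^{1/2}\|^2.
$$
Equivalently, $\Gamma$ is the least constant such that $\max_i|v_i|^2\le\Gamma\langle v,(\sigma-B)v\rangle$ for all $v\in\mathsf T$.

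**Lemma 9.** *Every positive semidefinite operator $Q$ on $\mathsf T$ satisfies*
$$
\operatorname{tr}(QT)-\frac{\operatorname{tr}Q}{\sigma-\eta}\le\sqrt{2n}\,|Q|\,\|T\|\,\Gamma\omega.
$$

*Proof.* The operator $\tilde S=T^{1/2}ST^{1/2}$ is skew-symmetric, so $\|(I-\tilde S)^{-1}\|\le1$. The $i$th block of $S$ has Frobenius norm at most $\sqrt n\|\Omega_i\|$. Summing over the blocks gives $|\tilde S|\le\sqrt n\,\Gamma\omega$. Consequently,
$$
Y=(\sigma-A)^{-1}-T=T^{1/2}(I-\tilde S)^{-1}\tilde S\,T^{1/2}
$$
satisfies $|Y|\le\sqrt n\,\|T\|\Gamma\omega$.

Choose a complex orthonormal basis in which $T+Y=(\sigma-A)^{-1}$ is upper triangular. Let $\Lambda$ be the real part of its diagonal. The eigenvalues of $(\sigma-A)^{-1}$ have modulus at most $(\sigma-\eta)^{-1}$, so $\Lambda\preceq(\sigma-\eta)^{-1}I$.

The Hermitian matrix $T-\Lambda$ agrees with $-Y$ below the diagonal and with $-\operatorname{Re}Y$ on it. Hence $|T-\Lambda|\le\sqrt2|Y|$. The left-hand side of the claim is at most $\operatorname{tr}Q(T-\Lambda)\le\sqrt2|Q||Y|$. ∎

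### D. Proof of Theorem 4 for $n\ge3$

Let $u\ge0$ be a function on $\mathcal V$ and let $\sigma>0$. Sum the increments of $u^2$ along a simple path from a minimum of $u$ to a maximum. By Cauchy–Schwarz,
$$
\max_iu_i^2\le\frac{|u|^2}N+2|u|\sqrt{\frac{\mathcal D(u)}K}
\le\Bigl(\frac1{N\sigma}+\frac1{\sqrt{K\sigma}}\Bigr)\bigl(\mathcal D(u)+\sigma|u|^2\bigr).\tag{9}
$$

Assume $\operatorname{diam}x>1$, so that $E\ge K/N$ by (5). Choose $\sigma=16E^2/K$. The first factor on the right of (9) is then at most $5/(16E)$. For $v\in\mathsf T$ and $u_i=|v_i|$ we have $\mathcal D(u)\le\mathcal D(v)$, and therefore
$$
\langle v,(\sigma-B)v\rangle\ge\mathcal D(u)+\sigma|u|^2-E\max_iu_i^2\ge\tfrac{11}{16}\bigl(\mathcal D(u)+\sigma|u|^2\bigr).
$$
It follows that $\sigma>\beta$, $\|T\|\le16/(11\sigma)$, and $\Gamma\le5/(11E)$.

Let $b=\frac{(n-2)E}{nN}$. By (8), $0<b\le\frac1n\operatorname{tr}(\rho B)\le\beta$. Jensen's inequality in an eigenbasis of $B$ gives $\frac1n\operatorname{tr}(\rho T)\ge(\sigma-b)^{-1}$. Condition (3) reads $\omega\le bK/(20E)$. Apply Lemma 9 with $Q=\rho$ and use $80\sqrt2/121<15/16$:
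$$
\frac1{\sigma-b}-\frac1{\sigma-\eta}\le\frac{80\sqrt2}{121}\,\frac{\omega}{\sigma E}\le\frac{15}{16}\,\frac{bK}{20\sigma E^2}=\frac{3b}{4\sigma^2}.
$$
If $\eta\le b/4$, the left-hand side would be at least $\frac{3b/4}{(\sigma-b)(\sigma-b/4)}>\frac{3b}{4\sigma^2}$. Hence $\eta>b/4\ge5c_nK/N^2$. ∎

### E. Two estimates on the two-sphere

In Appendices E–G we take $n=2$. Since $\sum_a|X^a|^2=2N$, identity (8) gives
$$
\sum_{\{i,j\}\in\mathcal E}k_{ij}d_{ij}^4\le4N\beta.\tag{10}
$$
The next lemma expresses the approximate isotropy of the edges.

**Lemma 10.** *Let $Z_i$, $i\in\mathcal V$, be symmetric $3\times3$ matrices with $Z_ix_i=0$ and $\operatorname{tr}Z_i=0$. Then*
$$
\Bigl(\sum_{i,j}k_{ij}\langle x_j,Z_ix_j\rangle\Bigr)^2\le2N\beta\Bigl(\mathcal D(Z)+\beta\sum_i|Z_i|^2\Bigr).
$$

*Proof.* Consider matrix valued functions whose columns at node $i$ are orthogonal to $x_i$. On these, the form
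$$
H(Y,Z)=\mathcal D(Y,Z)+\sum_i(\beta-W_i)\langle Y_i,Z_i\rangle
$$
is positive semidefinite, because it is the form of $\beta-B$ summed over the columns. For $P=(P_i)_i$, identity (8) gives $H(P,P)\le2N\beta$. Since $\langle P_i,Z_i\rangle=0$ and $Z_ix_i=0$,
$$
H(P,Z)=\sum_{i,j}k_{ij}\langle x_jx_j^\top-x_ix_i^\top,Z_i\rangle=\sum_{i,j}k_{ij}\langle x_j,Z_ix_j\rangle.
$$
Apply the Cauchy–Schwarz inequality for $H$ and use $W_i\ge0$. ∎

We will obtain the matrices $Z_i$ from Hessians of potentials.

**Lemma 11.** *Let $U\subseteq\mathcal V$ and $0<r\le1$. Let $\Sigma$ be the set of points of $\mathcal S^2$ within Euclidean distance $r$ of $\{x_i:i\in U\}$, and suppose that its area satisfies $|\Sigma|\le2\pi$. Then there are numbers $F_i$ and symmetric traceless matrices $G_i$ with $G_ix_i=0$ such that, for all $i,j\in\mathcal V$,*
$$
|F_i-F_j|\le C|\Sigma|^{1/2}d_{ij},\qquad |G_i|\le C|\Sigma|^{1/2}/r,\qquad |G_i-G_j|\le Cd_{ij}/r,\tag{11}
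$$
*and, for all $i\in U$,*
$$
\tfrac14W_i\le-(LF)_i+C\|\Omega_i\|+\frac Cr\sum_jk_{ij}d_{ij}^3-\tfrac12\sum_jk_{ij}\langle x_j,G_ix_j\rangle.\tag{12}
$$

*Proof.* Fix a smooth function $\psi$ on $\mathbb R$ with $\psi(s)=\log s$ for $s\ge1$. For $y\in\mathbb R^3$, define
$$
f(y)=\frac1{4\pi}\int_\Sigma\psi\bigl(|y-z|^2/r^2\bigr)\,dz.
$$
For $k=1,2,3$, the $k$th derivative of the integrand in $y$ is bounded by $C(r+|y-z|)^{-k}$. Any ball of radius $s$ meets $\mathcal S^2$ in area at most $Cs^2$. Splitting the integral at distance $|\Sigma|^{1/2}$ gives $\int_\Sigma|y-z|^{-1}dz\le C|\Sigma|^{1/2}$. Summing over dyadic annuli gives $\int_{\mathcal S^2}(r+|y-z|)^{-3}dz\le C/r$. Hence, throughout $\mathbb R^3$,
$$
|\nabla f|\le C|\Sigma|^{1/2},\qquad|\nabla^2f|\le C|\Sigma|^{1/2}/r,\qquad|\nabla^3f|\le C/r.\tag{13}
$$

Let $\Delta$ be the Laplace–Beltrami operator of $\mathcal S^2$. For distinct $y,z\in\mathcal S^2$ we have $\Delta_y\log|y-z|^2=-1$. The integral of the kernel over the whole sphere is constant in $y\in\mathcal S^2$. We can thus compute $\Delta f$ from the integral over $\mathcal S^2\setminus\Sigma$, which yields
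$$
\Delta f(x_i)=1-\frac{|\Sigma|}{4\pi}\ge\frac12\qquad(i\in U).
$$

The intrinsic Hessian of $f$ at $x_i$ is $P_i\nabla^2f(x_i)P_i-\langle x_i,\nabla f(x_i)\rangle P_i$, and its trace is $\Delta f(x_i)$. Let $G_i$ be this Hessian minus $\frac12\Delta f(x_i)P_i$, and let $F_i=f(x_i)$. Then (11) follows from (13).

We have $x_j-x_i=P_ix_j-\frac12d_{ij}^2x_i$ and $|P_ix_j|^2=d_{ij}^2-\frac14d_{ij}^4$. All three bounds in (13) are at most $C/r$, and $d_{ij}\le2$. Taylor's formula in $\mathbb R^3$ therefore gives
$$
F_j-F_i=\langle\nabla f(x_i),P_ix_j\rangle+\tfrac14d_{ij}^2\Delta f(x_i)+\tfrac12\langle x_j,G_ix_j\rangle+O(d_{ij}^3/r),
$$
with an absolute implied constant. Multiply by $k_{ij}$ and sum over $j$. Since $P_i\sum_jk_{ij}x_j=-\Omega_ix_i$, we obtain (12). ∎

### F. An estimate for Green functions

Let $o\in U\subsetneq\mathcal V$ and $M=|U|$. The *Green function* of $(U,o)$ is the unique function $g$ that vanishes outside $U$, satisfies $(Lg)_o=1$, and satisfies $Lg=0$ on $U\setminus\{o\}$. It is nonnegative by the maximum principle. We need three of its properties.

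First, for $t\ge0$, the set $U_t=\{i:g_i>t\}$ is either empty, or connected and contains $o$. Indeed, the sum of $Lg$ over any component of $U_t$ is strictly positive, so that component contains $o$.

Second, $\mathcal D(g)=g_o$, and some path with at most $M$ edges joins $o$ to $\mathcal V\setminus U$. By (5),
$$
\max_ig_i=g_o\le M/K.\tag{14}
$$

Third, the numbers $\pi_j=-(Lg)_j$, $j\notin U$, are nonnegative and sum to one. By the symmetry of $L$, every function $u$ satisfies
$$
u_o=\sum_{j\notin U}\pi_ju_j+\sum_{i\in U}g_i(Lu)_i.\tag{15}
$$

The following is the central estimate for $n=2$.

**Lemma 12.** *There is an absolute constant $\delta\in(0,\frac14]$ such that, if $N\omega\le\delta K$ and $NM\beta\le\delta K$, then*
$$
\tau:=\sum_ig_iW_i\le\tfrac14.
$$

*Proof.* Suppose that $\tau>\frac14$. Let $\varepsilon\in(0,\frac14]$ be a small constant, to be chosen before $\delta$. The constants $C$ depend on neither.

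*Step 1: levels.* Let $t$ range over the numbers $2^l<g_o$, $l\in\mathbb Z$. Define the truncations $g_i^t=\min\{(g_i-t)_+,t\}$. Then $g^t$ is supported in $U_t$ and $\sum_tg^t=g$. Each $g^t$ is a nondecreasing 1-Lipschitz function of $g$, so
$$
\mathcal D(g^t)\le\mathcal D(g,g^t)=g_o^t\le t.\tag{16}
$$
Put
$$
a_t=\sum_{i\in U_t}W_i\sqrt{g_i/t},\qquad M_t=Kt+\sum_{i\in U_t}\sqrt{t/g_i}.
$$
From $\sum_{t<g_i}\sqrt{t/g_i}\le4$ and (14) we get
$$
ta_t\le\tau,\qquad\sum_tta_t\le4\tau,\qquad\sum_tM_t\le6M.\tag{17}
$$
Levels with $a_t=0$ contribute nothing to $\tau=\sum_t\sum_ig_i^tW_i$. Keep a finite set of levels with $a_t>0$ whose total contribution is at least $\tau/2$. All sums over $t$ below run over this set.

*Step 2: a potential for each level.* Set
$$
\ell_t=\sqrt{a_tM_t/K},\qquad\alpha_t=\varepsilon ta_t/\tau,\qquad r_t=\alpha_t/\ell_t.
$$
Since $\varepsilon\le\tau$ and $M_t\ge Kt$, we have $\alpha_t\le ta_t\le\ell_t^2$. Thus $r_t^2\le\alpha_t\le\varepsilon$.

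Take a spanning tree of $U_t$ rooted at $o$. The edge from $i$ to its parent has chord length at most $\sqrt{2W_i/K}$. By Cauchy–Schwarz, these lengths sum to at most $\sqrt2\ell_t$. The agents of $U_t$ therefore lie on a connected union of great-circle arcs of total length at most $C\ell_t$. Their $r_t$-neighborhood $\Sigma_t$ has area
$$
|\Sigma_t|\le C(\ell_tr_t+r_t^2)\le C\alpha_t.
$$
For small $\varepsilon$ this is at most $2\pi$. Let $F^t$ and $G^t$ be given by Lemma 11 for $U_t$ and $r_t$.

Multiply (12) by $g_i^t$ and sum over $i$ and $t$. With
$$
s_i=\sum_tg_i^t/r_t,\qquad Z_i=\sum_tg_i^tG_i^t,
$$
the result is
$$
\frac\tau8\le\sum_t|\mathcal D(g^t,F^t)|+C\sum_ig_i\|\Omega_i\|+C\sum_{i,j}k_{ij}s_id_{ij}^3+\Bigl|\sum_{i,j}k_{ij}\langle x_j,Z_ix_j\rangle\Bigr|.\tag{18}
$$

*Step 3: the first two terms.* Only edges meeting $U_t$ contribute to $\mathcal D(g^t,F^t)$. Over those edges, $\sum k_{ij}d_{ij}^2\le2a_t$. By (11), (16) and (17),
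$$
\sum_t|\mathcal D(g^t,F^t)|\le C\sum_t\sqrt{t\alpha_ta_t}=C\sqrt{\varepsilon/\tau}\sum_tta_t\le C\sqrt{\varepsilon\tau}.
$$
By (14), the second term of (18) is at most $CM\omega/K\le C\delta$.

*Step 4: the third term.* Let $R^2=\sum_ta_t(t/r_t)^2$. The choice of $r_t$ gives
$$
R^2=\frac{\tau^2}{\varepsilon^2K}\sum_tM_t,\qquad\text{so}\qquad\sqrt{N\beta}\,R\le\frac{\tau\sqrt{6\delta}}{\varepsilon}.\tag{19}
$$
Since $s_i\le\sum_{t<g_i}t/r_t$, Cauchy–Schwarz gives $s_i^2\le4\sum_{t<g_i}\sqrt{g_i/t}\,(t/r_t)^2$. Hence
$$
\sum_{i,j}k_{ij}s_i^2d_{ij}^2=2\sum_iW_is_i^2\le8R^2.\tag{20}
$$
By (10), (20) and Cauchy–Schwarz, the third term of (18) is at most $C\sqrt{N\beta}\,R$.

*Step 5: the fourth term.* By (11),
$$
|Z_i-Z_j|\le Cs_id_{ij}+C\sum_t|g_i^t-g_j^t|\frac{\sqrt{\alpha_t}}{r_t}.
$$
The nonzero differences $g_i^t-g_j^t$ have the sign of $g_i-g_j$, and their absolute values sum to at most $|g_i-g_j|$. Therefore
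$$
\Bigl(\sum_t|g_i^t-g_j^t|\frac{\sqrt{\alpha_t}}{r_t}\Bigr)^2\le\sum_t(g_i-g_j)(g_i^t-g_j^t)\frac{\alpha_t}{r_t^2}.
$$
Sum over the edges with weights $k_{ij}$, and use (16) and (20):
$$
\mathcal D(Z)\le CR^2+C\sum_t\frac{t\alpha_t}{r_t^2}=CR^2+C\frac\varepsilon\tau R^2\le CR^2.
$$
The function $Z$ vanishes outside $U$, so (5) gives $\beta\sum_i|Z_i|^2\le(\beta M^2/K)\mathcal D(Z)\le\mathcal D(Z)$. By Lemma 10, the fourth term of (18) is also at most $C\sqrt{N\beta}\,R$.

*Step 6: conclusion.* Insert these bounds and (19) into (18), and divide by $\tau>\frac14$. We find
$$
\tfrac18\le C\bigl(\sqrt\varepsilon+\delta+\sqrt\delta/\varepsilon\bigr).
$$
This is false if first $\varepsilon$ and then $\delta$ are chosen small enough. ∎

### G. Proof of Theorem 4 for $n=2$

Set $c_2=\delta/25$. Assume (3) and $\operatorname{diam}x>1$.

*The top eigenvalue.* Suppose that $N^2\beta\le\delta K$. For distinct nodes $o$ and $j$, Lemma 12 applies to $U=\mathcal V\setminus\{j\}$. Equations (6), (14) and (15) give
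$$
|x_o-x_j|\le\sum_ig_i\bigl(W_i+\|\Omega_i\|\bigr)\le\tfrac14+\delta<1.
$$
This contradicts $\operatorname{diam}x>1$. Hence
$$
\beta>\delta K/N^2.\tag{21}
$$

*The resolvent.* Take $\sigma=2\beta$, so that $\|T\|=1/\beta$. We claim that
$$
\Gamma\le\frac{4N}{\delta K}.\tag{22}
$$
Let $\xi\in\mathsf T$ be a unit vector supported at one node, and let $v=T\xi$. Put $u_i=|v_i|$, and let $u$ attain its maximum $m>0$ at $o$. It suffices to show that $m\le4N/(\delta K)$.

For $U=\{i:u_i>m/2\}$ we have
$$
\tfrac14\beta|U|m^2\le\beta|v|^2\le\langle v,(2\beta-B)v\rangle=\langle v,\xi\rangle\le m.
$$
If $N|U|\beta>\delta K$, the required bound follows.

Otherwise $U\ne\mathcal V$ by (21), and Lemma 12 applies to $(U,o)$. By (7), $P_i(Lv)_i=(W_i-2\beta)v_i+\xi_i$. For $i\in U$ this implies
$$
(Lu)_i\le\langle(Lv)_i,v_i/u_i\rangle\le W_im+|\xi_i|.
$$
Now (14) and (15) give $m\le\frac m2+\frac m4+\frac NK$. So $m\le4N/K$, and (22) is proved.

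*The perturbation.* Apply Lemma 9 with $Q$ the orthogonal projection onto a top eigenvector of $B$:
$$
\frac1\beta-\frac1{2\beta-\eta}\le\frac{2\Gamma\omega}\beta\le\frac8{25\beta}<\frac1{3\beta}.
$$
Hence $\eta>\beta/2$. By (21), $\eta>\delta K/(2N^2)>5c_2K/N^2$. ∎

### H. Proof of Theorem 5

Let $\theta=2\pi/N$ and $\mu=2K(1-\cos\theta)$. Place agent $j$ of the cycle at $x_j=\cos(j\theta)e_1+\sin(j\theta)e_2$. This configuration is dispersed because $\sum_jx_j=0$. Use the tangent frame
$$
-\sin(j\theta)e_1+\cos(j\theta)e_2,\quad e_3,\ \dots,\ e_{n+1}.
$$
By (7), $B$ acts as $-\cos\theta\,L$ on the first coordinate and as $\mu-L$ on each of the others.

Divide the $n$ coordinates into blocks of size two or three. On these blocks define, respectively,
$$
J(s)=\cos s\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad J(s)v=\cos s\,\bigl(q(s)\times v\bigr),
$$
where $q(s)=(\cos2s,\sin2s,0)$. For $\gamma\ge1$, let $\Omega_j$ annihilate $x_j$ and act as $\gamma\mu J(j\theta)$ on each block. Then $x$ is an equilibrium and $\|\Omega_j\|\le4\pi^2\gamma K/N^2$.

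The operator $A/\mu$ is a direct sum over the blocks. There are at most four types of summand, according to the size of the block and whether it contains the first coordinate. None depends on $n$ or $K$. We claim that there is an $N_0$ such that the eigenvalues of all four types have negative real part whenever $N,\gamma\ge N_0$. The theorem follows with $\gamma=N_0$ and $C_0=4\pi^2N_0$.

Suppose that the claim fails. Then, for one fixed type and along a sequence with $N,\gamma\to\infty$, there are complex eigenvectors satisfying
$$
Av=\gamma\mu zv,\qquad\operatorname{Re}z\ge0,\qquad|v|^2=N.
$$
Taking the real part of $v^*Av$ gives $0\le v^*Bv\le\mu N-\cos\theta\,\mathcal D(v)$. Hence, for $N\ge6$,
$$
\mathcal D(v)\le\frac{\mu N}{\cos\theta},\qquad|z|\le1+\frac1\gamma\le2.\tag{23}
$$

Let $w_j=(J(j\theta)-z)v_j$, so that $\gamma\mu w=-Bv$ and $|w|^2\le9N$. Since $J$ is Lipschitz, $\mathcal D(w)\le C(\mathcal D(v)+K\theta^2N)\le C\mu N$. It follows that
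$$
\gamma\mu|w|^2=-w^*Bv\le\sqrt{\mathcal D(w)\mathcal D(v)}+\mu|w||v|\le C\mu N.
$$
Thus $|w|^2/N\to0$.

Interpolate the values $v_j$ linearly between the points $j\theta$ of $\mathbb R/2\pi\mathbb Z$. By (23), the derivative of the interpolant has mean square $\mathcal D(v)/(KN\theta^2)\le1/\cos\theta$. Along a subsequence, $z\to z_\infty$ and the interpolants converge uniformly and weakly in $H^1$. Their limit $\phi$ satisfies
$$
\frac1{2\pi}\int|\phi|^2=1,\qquad\frac1{2\pi}\int|\phi'|^2\le1,\qquad J(s)\phi(s)=z_\infty\phi(s)\ \text{ for all }s.
$$

The eigenvalues of $J(s)$ are $\pm\mathrm i\cos s$, together with $0$ on a block of size three. If the block has size two, or if $z_\infty\neq0$, then $z_\infty$ is an eigenvalue for only finitely many $s$. This forces $\phi=0$, a contradiction.

In the remaining case, $\phi=hq$ for a scalar function $h\in H^1$. Then $|\phi'|^2=|h'|^2+4|h|^2\ge4|\phi|^2$, which contradicts the two integral relations. ∎

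### I. Proof of the bound in Remark 8

Let $x$ be dispersed with $\eta\le0$. Put $A$ in upper triangular Schur form, and let $\Lambda\preceq0$ be the real part of its diagonal. The Hermitian matrix $B-\Lambda$ has zero diagonal and agrees with the skew-Hermitian matrix $-S$ below it. So $|B-\Lambda|\le|S|$, and
$$
\operatorname{tr}(\rho B)\le|\rho||S|\le n\Bigl(\sum_i\|\Omega_i\|^2\Bigr)^{1/2}.\tag{24}
$$

Draw a spanning tree on the sphere using shortest arcs, with lengths $\theta_e$. Then $\sum_e\theta_e\ge\pi$. Otherwise every agent would be at distance less than $\pi/2$ from the midpoint of a longest path in the tree.

Decrease the lengths until they sum to $\pi$, and append a zero to obtain $N$ numbers. Replacing two of these numbers by their average does not decrease the sum of their cosines. Repeated averaging shows that $\sum_e(1-\cos\theta_e)\ge N(1-\cos\frac\pi N)$. Cauchy–Schwarz then gives $\sum_e(1-\cos\theta_e)^2\ge N(1-\cos\frac\pi N)^2$. By (8),
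$$
\operatorname{tr}(\rho B)\ge2K\bigl(n-1-\cos\tfrac\pi N\bigr)\bigl(1-\cos\tfrac\pi N\bigr).
$$
Together with (24), this contradicts (4). ∎
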